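\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cond}{\stackrel{\mathcal{D}}{\to}}
\newcommand{\conp}{\stackrel{\mathbb{P}}{\to}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{\Sigma}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the central limit theorem for high-dimensional ridge regression under uniform subsampling}
\author{Claude}
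\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Lam, D\"ornemann and Dette showed that linear contrasts of a ridge estimator fitted to a Bernoulli subsample are asymptotically normal when the dimension is proportional to the sample size. Their proof imports quantitative deterministic equivalents for the resolvent and its derivative. We give a short proof that imports nothing from random matrix theory. The selected observations are inserted one at a time, and each insertion is offset by lowering the ridge penalty by the same fixed amount. A single mean-square recursion along this path gives the bias correction, and concavity in the penalty then gives the variance. The argument uses four moments of the predictors, and no lower order would do. We also reprove the limit theorem for general covariance matrices, without bounding the norm of the sample covariance matrix.
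\end{abstract}

MSC2020 subject classifications: Primary 62J07, 62F12; secondary 60B20.

\section{Introduction}

When the number of predictors is comparable to the sample size, the shrinkage in ridge regression has to be corrected before one can test a linear contrast. Lam, D\"ornemann and Dette \cite{LDD} found this correction for an estimator computed from a uniform random subsample, and proved a central limit theorem for non-Gaussian isotropic predictors. The difficulty in their theorem is to approximate bilinear forms of a resolvent with an error of order $n^{-1/2}$. They take this approximation, and a second one for the squared resolvent, from Stark and D\"ornemann \cite{SD}.

This paper gives an elementary proof that includes the resolvent approximation.
\begin{itemize}
\item We prove the isotropic central limit theorem of \cite{LDD} with the same centering and variance, under four moments instead of eight (Theorem~\ref{thm_iso}). The whole proof consists of Sections~\ref{sec_proof_iso} and~\ref{sec_aux}. Its tools are the Sherman--Morrison formula, the Cauchy--Schwarz inequality and the variance of a quadratic form.
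\item We obtain the resolvent approximation from one recursion (Lemma~\ref{lem_resolvent}). No concentration inequality for the resolvent, no intermediate deterministic equivalent and no stability analysis of a fixed-point equation is needed.
\item A few more lines recover the limit theorem for general covariance matrices and the consistency of the variance estimators (Theorem~\ref{thm_general} and Corollary~\ref{cor_variance}).
\end{itemize}

\subsection{Overview of the main results}\label{sec_overview}

The data follow the model $Y_i=X_i^\top\beta_0+\varepsilon_i$, $i=1,\ldots,n$, with a deterministic $\beta_0\in\mathbb{R}^p$. All quantities may depend on $n$, except the penalty $\tau>0$ and the error variance. Indicators $\delta_i\in\{0,1\}$ select $N_n=\sum_i\delta_i$ observations, and
\[
\hat\beta=\operatorname*{arg\,min}_{\beta\in\mathbb{R}^p}\Big\{\frac1n\sum_{i=1}^n\delta_i(Y_i-X_i^\top\beta)^2+\tau\|\beta\|^2\Big\}.
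\]
With
\[
\bB=\frac1n\sum_{i=1}^n\delta_iX_iX_i^\top,\qquad \bG(t)=(\bB+t\bI)^{-1}\quad(t>0),\qquad \bG=\bG(\tau),
\]
the normal equations give
\begin{equation}\label{eq_ridge}
\hat\beta=(\bI-\tau\bG)\beta_0+\frac1n\sum_{i=1}^n\delta_i\varepsilon_i\,\bG X_i .
\end{equation}
Given the design, the second term is a sum of independent vectors. The real task is to show that, for isotropic predictors, $\tau\bG$ acts like a scalar up to an error of order $n^{-1/2}$.

The idea is as follows. If $\bH$ is the inverse of a positive definite matrix, then adding $XX^\top/n$ to that matrix changes the inverse, on average over $X$, by about
\[
-\frac1n\,\frac{\bH^2}{1+\tr(\bH)/n}.
\]
Adding $b\bI/n$ instead changes it by about $-b\bH^2/n$. So an observation has the same effect as an extra penalty $b/n$, where $b=1/(1+\tr(\bH)/n)$. We start with no observations and penalty $\tau+N_nb/n$, and trade the extra penalty for observations one at a time. The constant $b$ is matched to the initial resolvent only; this matching is the Marchenko--Pastur equation. At any later step the mismatch is bounded by the error made so far, and it enters with a factor $1/n$. The mean squared error $\rho_k$ after $k$ steps therefore satisfies
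\begin{equation}\label{eq_recursion}
\rho_0=0,\qquad \rho_k\le\Big(1+\frac Cn\Big)\rho_{k-1}+\frac{C}{n^2},
\end{equation}
and it stays of order $1/n$ for all $k\le N_n$.

\subsection{Related work}

The limit theorems and variance estimators below are due to \cite{LDD}. We keep their split into a bias and a noise term, their leave-one-out verification of Lyapunov's condition, and in essence their treatment of the error variance.

The statement of Lemma~\ref{lem_resolvent} is also known. Hachem, Loubaton, Najim and Vallet \cite{HLNV} prove such a bound for i.i.d.\ entries with eight moments. They estimate separately the fluctuation of the resolvent, the distance from its mean to an intermediate matrix, and the distance from that matrix to the final approximation. Chouard \cite{Chouard} follows the same three steps under concentration assumptions. Louart \cite[Theorem~1.6]{Louart} obtains the bound under four moments, from leave-one-out identities and stability of the fixed-point equations. Stark and D\"ornemann \cite[Theorem~2.1]{SD} obtain it in probability, also under four moments, from fluctuation and bias bounds for the Stieltjes transform together with an averaging lemma for dependent quadratic forms. The weaker moment assumption in Theorem~\ref{thm_iso} could thus also be deduced from \cite{Louart} or \cite{SD}. Yaskov's short proof of the Marchenko--Pastur theorem \cite{Yaskov} concerns the normalized trace and gives no rate, so it does not suffice here.

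The closest method is that of Cheng and Montanari \cite[Section~7 of the arXiv version]{CM}, and the idea of adding observations while lowering the regularization is taken from them. They choose each decrement adaptively, by solving an implicit equation involving the current resolvent, so as to obtain an approximate martingale. The regularization path and its endpoint are then random and have to be controlled as well. They assume sub-Gaussian coordinates or convex concentration. Related ideas are Lindeberg's replacement method and the random characteristics of von Soosten and Warzel \cite{vSW}. Our simplification is to fix the decrement in advance. The path is then explicit, it ends exactly at the resolvent of interest, and the error caused by not adapting is absorbed in \eqref{eq_recursion}. In exchange, we do not obtain the complex spectral parameters of \cite{HLNV,Louart,SD} or the dimension-free bounds of \cite{CM}, and our constant is poor for small $\tau$. None of this matters for the central limit theorem.

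Three further steps of \cite{LDD} disappear. Our bound is uniform in the subsample size, so there is no need to localize $N_n$ or to argue along subsequences. The deterministic equivalent for $\bG^2$ is replaced by two difference quotients of a concave function; differentiating in the penalty is a standard device, see for example \cite{DW}. Finally, for general covariance matrices, H\"older's inequality replaces Lata\l a's norm bound \cite{Latala}.

\section{Theoretical Results}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.

\medskip
\textbf{Assumptions}
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $p/n\to\kappa\in(0,\infty)$, and the $\delta_i$ are independent with $\mathbb{P}(\delta_i=1)=r_n\to R\in(0,1]$.
\item\label{A2} $X_i=\bS_n^{1/2}Z_i$, where $\bS_n$ is deterministic and nonnegative definite with $\sup_n\|\bS_n\|<\infty$. The $np$ coordinates $Z_i(j)$ are independent, with mean $0$, variance $1$ and uniformly bounded fourth moments.
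\item\label{A3} The errors $\varepsilon_i$ are independent, with mean $0$, variance $\sigma_\varepsilon^2>0$ and uniformly bounded fourth moments.
\item\label{A4} The three families $(X_i)$, $(\varepsilon_i)$ and $(\delta_i)$ are independent.
\end{enumerate}
These conditions are implied by the assumptions of \cite{LDD}. Throughout, $c_n\in\mathbb{R}^p\setminus\{0\}$ is deterministic, and
\[
u=\frac{c_n}{\|c_n\|},\qquad s_n^2=u^\top(\bG-\tau\bG^2)u=u^\top\bG\bB\bG u .
\]

\subsection{The isotropic case: \texorpdfstring{$\bS_n=\bI$}{identity covariance}}

For $y>0$ and $z<0$ let
\[
v(y,z)=\frac{-(1-y+z)-\sqrt{(1-y+z)^2-4z}}{2z}.
\]
This is the companion Marchenko--Pastur Stieltjes transform. We only use that it is a smooth positive solution of
\begin{equation}\label{eq_MP}
-zv+\frac{yv}{1+v}=1 .
\end{equation}
Differentiating \eqref{eq_MP} gives $v':=\partial_zv=v/\{-z+y(1+v)^{-2}\}>0$. For $t>0$ put
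\[
\alpha_n(t)=\frac{1}{1+v(p/N_n,\,-nt/N_n)},\qquad \alpha(t)=\frac{1}{1+v(\kappa/R,\,-t/R)},
\]
with $\alpha_n(t)=1$ if $N_n=0$. The following is Theorem~2.1 of \cite{LDD}, where $\alpha_n(\tau)$ is written $a_n(N_n)$.

\begin{theorem}\label{thm_iso}
Assume \ref{A1}--\ref{A4}, $\bS_n=\bI$ and $\|\beta_0\|\to0$. Then
\[
\frac{\sqrt{r_nn}}{\|c_n\|}\,c_n^\top\big(\hat\beta-(1-\alpha_n(\tau))\beta_0\big)\cond\mathcal N(0,\sigma^2),
\qquad
\sigma^2=\sigma_\varepsilon^2\,\frac{v'(\kappa/R,-\tau/R)}{(1+v(\kappa/R,-\tau/R))^2}>0 .
\]
\end{theorem}

\begin{remark}\label{rem_sharp}
Theorem~\ref{thm_iso} becomes false if the bound on the fourth moments in \ref{A2} is replaced by a uniform bound on the absolute moments of each order less than four.
\end{remark}

\subsection{Arbitrary \texorpdfstring{$\bS_n$}{covariance}}

The next result contains Theorem~2.4 of \cite{LDD}, because each of the two alternative hypotheses stated there implies $\inf_nu^\top\bS_nu>0$. It places no condition on $\beta_0$.

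\begin{theorem}\label{thm_general}
Assume \ref{A1}--\ref{A4} and $\inf_n u^\top\bS_nu>0$. Then
\[
\frac{\sqrt{r_nn}}{\sigma_\varepsilon s_n\|c_n\|}\,c_n^\top\big(\hat\beta-(\bI-\tau\bG)\beta_0\big)\cond\mathcal N(0,R),
\]
where the left side is read as $0$ if $s_n=0$.
\end{theorem}

Let $\bX\in\mathbb{R}^{N_n\times p}$ and $\mathcal Y,\mathcal E\in\mathbb{R}^{N_n}$ collect the predictors, responses and errors of the selected observations. The estimator of $\sigma_\varepsilon^2$ used in \cite{LDD} is
\[
\hat\sigma_\varepsilon^2=\frac{\mathcal Y^\top\bP\mathcal Y}{\tr\bP},\qquad
\bP=\bI-\frac1n\bX\bG\bX^\top=\Big(\bI+\frac{\bX\bX^\top}{n\tau}\Big)^{-1},
\]
with $\hat\sigma_\varepsilon^2=0$ if $N_n=0$. The following statement covers their Theorem~2.2 and Corollary~2.2.

\begin{corollary}\label{cor_variance}
Assume \ref{A1}--\ref{A4} and $\|\beta_0\|\to0$. Then $\hat\sigma_\varepsilon^2\conp\sigma_\varepsilon^2$. If moreover $\bS_n=\bI$, then $r_n\hat\sigma_\varepsilon^2s_n^2\conp\sigma^2$.
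\end{corollary}

\section{Proofs}

Constants $C$ may change from line to line. They depend only on the penalty, on $\sup_np/n$, on $\sigma_\varepsilon$ and on the bounds in \ref{A2} and \ref{A3}. By \eqref{eq_ridge},
\begin{equation}\label{eq_W}
W_n:=\sqrt n\,u^\top\big(\hat\beta-(\bI-\tau\bG)\beta_0\big)=\sum_{i=1}^n\omega_i\varepsilon_i,
\qquad \omega_i=\frac{\delta_i\,u^\top\bG X_i}{\sqrt n}.
\end{equation}
Let $\mu_n$ be the spectral measure of $\bB$ at $u$, that is, the probability measure on $[0,\infty)$ with $\int\varphi\,d\mu_n=u^\top\varphi(\bB)u$ for all functions $\varphi$. Then
\begin{equation}\label{eq_s}
\sum_{i=1}^n\omega_i^2=s_n^2=\int\frac{\lambda}{(\lambda+\tau)^2}\,d\mu_n(\lambda).
\end{equation}

\subsection{Proof of Theorem \ref{thm_iso}}\label{sec_proof_iso}

We have
\begin{equation}\label{eq_split}
\sqrt n\,u^\top\big(\hat\beta-(1-\alpha_n(\tau))\beta_0\big)=\sqrt n\,u^\top\big(\alpha_n(\tau)\bI-\tau\bG\big)\beta_0+W_n .
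\end{equation}
By Lemma~\ref{lem_resolvent}, the first term on the right has second moment at most $C\|\beta_0\|^2\to0$. The chain rule gives $\sigma^2=R\sigma_\varepsilon^2\alpha'(\tau)$, which is positive because $v'>0$. By Lemma~\ref{lem_noise} and Slutsky's lemma, it therefore remains to show that
\begin{equation}\label{eq_variance}
s_n^2\conp\alpha'(\tau).
\end{equation}

\textit{Proof of \eqref{eq_variance}.} The function
\[
f_n(t)=t\,u^\top\bG(t)u=\int\frac{t}{\lambda+t}\,d\mu_n(\lambda)
\]
is concave on $(0,\infty)$, and $f_n'(\tau)=s_n^2$ by \eqref{eq_s}. Hence, for $0<h<\tau$,
\[
\frac{f_n(\tau+h)-f_n(\tau)}{h}\le s_n^2\le\frac{f_n(\tau)-f_n(\tau-h)}{h}.
\]
Since $N_n/n\conp R$, we have $\alpha_n(t)\conp\alpha(t)$, and Lemma~\ref{lem_resolvent} gives $f_n(t)\conp\alpha(t)$ for each $t>0$. The two bounds thus converge in probability to the corresponding difference quotients of $\alpha$, and both of these tend to $\alpha'(\tau)$ as $h\downarrow0$. \qed

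\subsection{Proof of Theorem \ref{thm_general}}

By \eqref{eq_W} and Lemma~\ref{lem_noise}, we only have to bound $s_n^2$ away from zero in probability. Let $w$ be a deterministic unit vector. Then $w^\top\bB u$ is an average of $n$ independent variables with mean $r_nw^\top\bS_nu$ and, by \eqref{eq_moments}, variance at most $C$. Taking $w=u$, and then letting $w$ run through an orthonormal basis, we get
\[
u^\top\bB u=r_nu^\top\bS_nu+o_{\mathbb P}(1),\qquad \E\|\bB u\|^2\le\|\bS_n\|^2+Cp/n\le C .
\]
Now write $\lambda=\{\lambda/(\lambda+\tau)^2\}^{1/3}\{\lambda(\lambda+\tau)\}^{2/3}$ and integrate against $\mu_n$. H\"older's inequality gives
\[
(u^\top\bB u)^3\le s_n^2\,\big(\|\bB u\|^2+\tau u^\top\bB u\big)^2 .
\]
The left side exceeds a positive constant with probability tending to one, and the bracket on the right is $O_{\mathbb P}(1)$. \qed

\subsection{Proof of Corollary \ref{cor_variance}}

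We may work on $\{N_n>0\}$. By Cauchy--Schwarz, $\tr\bP\ge N_n^2/\tr(\bP^{-1})=N_n^2/(N_n+\tau^{-1}\tr\bB)$. Since $\E\tr\bB\le Cn$, it follows that $n/\tr\bP=O_{\mathbb P}(1)$. Given $(X_i,\delta_i)_{i\le n}$, the form $\mathcal E^\top\bP\mathcal E$ has mean $\sigma_\varepsilon^2\tr\bP$ and, by \eqref{eq_quadratic}, variance at most $C\|\bP\|_F^2\le Cn$. Also $\bX^\top\bP\bX=n\tau\bB\bG$ has norm at most $n\tau$. Hence
\[
\frac{\|\bP^{1/2}\mathcal E\|^2}{\tr\bP}\conp\sigma_\varepsilon^2,\qquad
\frac{\|\bP^{1/2}\bX\beta_0\|^2}{\tr\bP}\le\frac{n\tau\|\beta_0\|^2}{\tr\bP}\conp0 .
\]
The triangle inequality gives the first claim, and \eqref{eq_variance} then gives the second. \qed

\subsection{Proof of Remark \ref{rem_sharp}}

Let $c_n$ be the first coordinate vector and $\beta_0=c_n/\sqrt{\log n}$, for $n$ large. Start from a design of independent random signs. Multiply the first coordinate of each observation by an independent factor, equal to $n^{1/4}\log n$ with probability $1/(n\log n)$ and to $\sqrt{1-\eta_n}$ otherwise. Here $\eta_n$ is chosen to keep the variance equal to one, so that $\eta_n\sim n^{-1/2}\log n$. Each moment of order less than four stays bounded.

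With probability tending to one, all factors equal $\sqrt{1-\eta_n}$. Write $\bX=(x,\tilde\bX)$, where $x$ is the first column. The Schur complement formula gives
\[
\tau\bG(1,1)=\big\{1+x^\top(n\tau\bI+\tilde\bX\tilde\bX^\top)^{-1}x\big\}^{-1}
\]
for the first diagonal entry of $\tau\bG$. On the above event this equals $1/(1+(1-\eta_n)Q_n)$, where $1/(1+Q_n)$ is its value for the sign design. Lemma~\ref{lem_resolvent} applies to the sign design and gives $1/(1+Q_n)=\alpha_n(\tau)+O_{\mathbb P}(n^{-1/2})$. Therefore
\[
\frac{\tau\bG(1,1)-\alpha_n(\tau)}{\eta_n}\conp\alpha(\tau)(1-\alpha(\tau))>0 .
\]
So the first term on the right of \eqref{eq_split} is of exact order $\sqrt{\log n}$, whereas $\E W_n^2\le\sigma_\varepsilon^2/\tau$. \qed

\section{Auxiliary results}\label{sec_aux}

We use two elementary identities. The first is the Sherman--Morrison formula: for a positive definite $\bH$, a vector $X$ and $q=X^\top\bH X/n\ge0$,
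\begin{equation}\label{eq_SM}
\Big(\bH^{-1}+\frac{XX^\top}{n}\Big)^{-1}=\bH-\frac{\bH XX^\top\bH}{n(1+q)},
\qquad\text{so}\qquad
\Big(\bH^{-1}+\frac{XX^\top}{n}\Big)^{-1}X=\frac{\bH X}{1+q}.
\end{equation}
The second follows by expanding the square. If $Z$ has independent coordinates with mean $0$, variance $1$ and finite fourth moments, and $\bA$ is symmetric and deterministic, then
\begin{equation}\label{eq_quadratic}
\Var(Z^\top\bA Z)=\sum_j\big(\E Z(j)^4-1\big)A_{jj}^2+2\sum_{j\ne l}A_{jl}^2 .
\end{equation}
Under \ref{A2} this gives, for deterministic vectors $x$ and $y$,
\begin{equation}\label{eq_moments}
\Var(X_i^\top\bA X_i)\le C\|\bA\|_F^2,\qquad
\E\big[(x^\top X_i)^2(y^\top X_i)^2\big]\le C\|x\|^2\|y\|^2 .
\end{equation}
Indeed, the second bound follows for $x=y$ from the first with $\bA=xx^\top$, and then in general by Cauchy--Schwarz.

\begin{lemma}\label{lem_resolvent}
Assume \ref{A1}, \ref{A2}, \ref{A4} and $\bS_n=\bI$, and fix $t>0$. For all $n$ and all deterministic unit vectors $x,y\in\mathbb{R}^p$,
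\[
\E\Big[\big\{x^\top\big(t\bG(t)-\alpha_n(t)\bI\big)y\big\}^2\Big]\le\frac Cn .
\]
\end{lemma}

\begin{proof}
Condition on the indicators and relabel the selected predictors as $X_1,\ldots,X_m$. No constant below depends on $m\le n$, and $O(1/n)$ denotes a quantity whose absolute value is surely at most $C/n$. If $m=0$, then $t\bG(t)=\bI$ and there is nothing to prove. Otherwise put $v=v(p/m,-nt/m)$, $b=ntv/m$ and
\[
\bG_k=\Big(t\bI+\frac1n\sum_{i\le k}X_iX_i^\top+\frac{m-k}{n}\,b\bI\Big)^{-1},\qquad k=0,\ldots,m .
\]
Then $\bG_m=\bG(t)$ and $t\bG_0=\bI/(1+v)=\alpha_n(t)\bI$. With $q_0=\tr(\bG_0)/n=p/\{nt(1+v)\}$, equation \eqref{eq_MP} reads $b+bq_0=1$, that is,
\begin{equation}\label{eq_b}
b=\frac{1}{1+q_0}.
\end{equation}
We show that
\[
\rho_k=\sup_{\|x\|=\|y\|=1}\E\big[\{x^\top(\bG_k-\bG_0)y\}^2\big]
\]
satisfies \eqref{eq_recursion}. This proves the lemma, because \eqref{eq_recursion} says that $\rho_k+1/n\le(1+C/n)(\rho_{k-1}+1/n)$, whence $\rho_m\le e^C/n$.

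\smallskip
\textit{Proof of \eqref{eq_recursion}.} Fix $1\le k\le m$ and unit vectors $x,y$, and let $\E'$ denote expectation over $X_k$ alone. We pass from $\bG_{k-1}$ to $\bG_k$ by first lowering the penalty and then inserting $X_k$. The first step gives $\bH=(\bG_{k-1}^{-1}-b\bI/n)^{-1}$, which is independent of $X_k$. Both $\bH$ and $\bG_{k-1}$ are positive definite with norm at most $1/t$, and
\begin{equation}\label{eq_shift}
\bH-\bG_{k-1}=\frac bn\,\bH\bG_{k-1}=\frac bn\,\bH^2-\frac{b^2}{n^2}\,\bH^2\bG_{k-1}.
\end{equation}
The second step is described by \eqref{eq_SM}. Put $q=X_k^\top\bH X_k/n$ and $\xi=(x^\top\bH X_k)(y^\top\bH X_k)$. Then $\E'\xi=x^\top\bH^2y$, and the two steps add up to
\[
D:=n\,x^\top(\bG_k-\bG_{k-1})y=b\,\E'\xi-\frac{\xi}{1+q}+O(1/n).
\]
By \eqref{eq_moments} we have $\E'\xi^2\le C$, and so $\E D^2\le C$. By \eqref{eq_b} and Cauchy--Schwarz,
\[
|\E'D|\le\Big|\E'\Big[\xi\Big(\frac1{1+q_0}-\frac1{1+q}\Big)\Big]\Big|+\frac Cn\le C\big\{\E'(q-q_0)^2\big\}^{1/2}+\frac Cn .
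\]
Next, by \eqref{eq_shift} and $p\le Cn$,
\[
q-q_0=\frac{X_k^\top\bH X_k-\tr\bH}{n}+\frac{\tr(\bG_{k-1}-\bG_0)}{n}+O(1/n).
\]
The first term has second moment at most $Cp/n^2$, by \eqref{eq_moments}. The second has second moment at most $(p/n)^2\rho_{k-1}$, because each of the $p$ diagonal entries of $\bG_{k-1}-\bG_0$ has second moment at most $\rho_{k-1}$. Hence
\[
\E(\E'D)^2\le C\Big(\rho_{k-1}+\frac1n\Big).
\]
Finally, $x^\top(\bG_k-\bG_0)y=d+D/n$, where $d=x^\top(\bG_{k-1}-\bG_0)y$ does not depend on $X_k$. Using $2d\,\E'D\le d^2+(\E'D)^2$, we obtain
\[
\E\Big(d+\frac Dn\Big)^2=\E d^2+\frac2n\E[d\,\E'D]+\frac{\E D^2}{n^2}\le\Big(1+\frac Cn\Big)\rho_{k-1}+\frac C{n^2}.
\]
Taking the supremum over $x$ and $y$ gives \eqref{eq_recursion}.
\end{proof}

\begin{lemma}\label{lem_noise}
Assume \ref{A1}--\ref{A4}, and suppose that $s_n^2$ is bounded away from zero in probability, that is, $\lim_{\eta\downarrow0}\limsup_n\mathbb{P}(s_n^2\le\eta)=0$. Then $W_n/(\sigma_\varepsilon s_n)\cond\mathcal N(0,1)$, with any convention on $\{s_n=0\}$.
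\end{lemma}

\begin{proof}
Let $\bG^{(i)}$ be $\bG$ computed without the $i$th observation. It is independent of $X_i$ and has norm at most $1/\tau$. By \eqref{eq_SM}, $|\omega_i|\le|u^\top\bG^{(i)}X_i|/\sqrt n$, so \eqref{eq_moments} gives $\E\sum_i\omega_i^4\le C/n$.

Given $\mathcal F=\sigma(X_i,\delta_i:i\le n)$, the summands of $W_n$ in \eqref{eq_W} are independent. Compare the characteristic function of each with that of a centered normal variable of the same variance. For fixed $\theta\in\mathbb{R}$, Taylor's formula and Cauchy--Schwarz give, on $\{s_n>0\}$,
\[
\Big|\E\big[e^{\mathrm i\theta W_n/(\sigma_\varepsilon s_n)}\,\big|\,\mathcal F\big]-e^{-\theta^2/2}\Big|
\le\frac{C|\theta|^3}{s_n^3}\sum_i|\omega_i|^3
\le\frac{C|\theta|^3}{s_n^2}\Big(\sum_i\omega_i^4\Big)^{1/2}\conp0 .
\]
The left side is at most $2$ and $\mathbb{P}(s_n=0)\to0$, so taking expectations proves the claim.
\end{proof}

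\end{document}
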